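# Stein's Paradox under Curved Constraints: Exact Criteria for the Admissibility of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) is the standard rule for solving a stochastic convex program from data. Without constraints, Stein's paradox shows that it can be uniformly improved. Basu, Nguyen and Sun conjectured that a compact constraint prevents this, and asked what happens for general quadratic objectives and convex constraints. For Gaussian data we give a necessary and sufficient condition that covers every smooth convex objective on every smooth, positively curved body. ERM is inadmissible exactly when $d\ge6$ and, at some boundary point, the curvature of the body, the Hessian of the objective and the noise covariance cannot be diagonalized simultaneously. We also classify least squares over all $\ell_p$ balls with $1<p<\infty$, where a second mechanism appears. Under isotropic noise, ERM is inadmissible exactly when the dual exponent $q$ is not an even integer and $d>\min\{3q+2,\,2q+6\}$.

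## 1. Introduction

Our goal is to decide, for a given constrained learning problem, whether ERM can be uniformly improved. We consider the program

$$\min_{x\in K}\ \mathbb E\,[f(x)-\langle \xi,x\rangle],\qquad \xi\sim\mathcal N(\mu,\Sigma). \tag{1}$$

Here $K\subset\mathbb R^d$ is compact and convex with nonempty interior, and $f$ is convex and $C^\infty$. The covariance $\Sigma\succ0$ is known, and $\mu\in\mathbb R^d$ is unknown. Given $n$ independent observations with average $\bar\xi$, ERM returns

$$\hat x(\bar\xi)\in\arg\min_{x\in K}\ f(x)-\langle\bar\xi,x\rangle. \tag{2}$$

Norm-constrained least squares with a fixed design has this form, as does mean–variance portfolio selection.

A rule is *inadmissible* if another rule has no larger expected excess risk for every $\mu$, and smaller risk for some $\mu$. For $f(x)=|x|^2/2$, $\Sigma=I$ and no constraint, ERM is the sample mean, which is inadmissible when $d\ge3$ (Stein, 1956; James and Stein, 1961). Davarnia and Cornuéjols (2017) carried this to unconstrained quadratic programs.

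For compact $K$, the published results point the other way. Basu et al. (2021) proved that ERM is admissible when $f=0$. For $f(x)=|x|^2/2$ and arbitrary $\Sigma$, they proved admissibility over boxes with $d\le4$ and over Euclidean balls in every dimension. They conjectured that admissibility holds under every compact constraint, and posed the case of general convex quadratic objectives and compact convex sets as an open problem. More recently, Yang and Yuan (2026) studied the local minimax risk for linear objectives.

A separate literature assumes that $\mu\in K$ and shows that least squares is admissible up to a constant factor (Chatterjee, 2014; Chen et al., 2017; Kur et al., 2023). Our question differs in two ways. The constraint binds only the decision, as in agnostic proper learning, and we ask about exact admissibility.

### 1.1 Contributions

1. In Section 2.2 we characterize admissibility for every $f$, $\Sigma$ and $n$ when $K$ is smooth and positively curved (Theorem 1). The condition is a commutation relation on the boundary of $K$.
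2. In Section 2.3 we evaluate the condition. For a quadratic objective over an ellipsoid in dimension $d\ge6$, ERM is admissible exactly when three matrices are linearly dependent (Corollary 4). In those dimensions, Euclidean balls are the only smooth, positively curved bodies for which the conjecture of Basu et al. holds (Corollary 5).
3. In Section 3 we classify least squares over $\ell_p$ balls for every $1<p<\infty$, dimension, radius, covariance and sample size (Theorem 6). The critical dimensions are included.

All dominating rules are constructed explicitly. We use Stein's (1981) integration by parts and Blyth's (1951) method. The constructions are guided by Brown's (1971) link between admissibility and recurrence, and by the description of transience through flows of finite energy (Lyons, 1983), although neither theorem is invoked.

## 2. Admissibility over Smooth Bodies

### 2.1 Definitions & Notation

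We write $|\cdot|$ for the Euclidean norm and $[t]^s=\operatorname{sgn}(t)|t|^s$. Positive constants $c,C$ may depend on the problem and may change from line to line. A rule $\delta$ is a measurable map from samples to $K$, and its risk is

$$\mathcal R(\mu,\delta)=\mathbb E_\mu[f(\delta)-\langle\mu,\delta\rangle]-\min_{x\in K}\{f(x)-\langle\mu,x\rangle\}.$$

A point $x\in\partial K$ is *regular* if $\partial K$ is $C^\infty$ near $x$ and its second fundamental form at $x$ is positive definite. We call $K$ a *smooth body* if all its boundary points are regular. The tangent space at a regular point carries three quadratic forms:

$$\text{the second fundamental form},\qquad v\mapsto v^\top\nabla^2f(x)v,\qquad v\mapsto v^\top\Sigma v .$$

The point is *twisted* if no basis of the tangent space is orthogonal for all three. Equivalently, if a positive definite one of them is taken as the inner product, the operators representing the other two do not commute.

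By sufficiency and Jensen's inequality, it is enough to consider rules that depend on $\bar\xi$. The substitution $x\mapsto(\Sigma/n)^{1/2}x$, $\bar\xi\mapsto(\Sigma/n)^{-1/2}\bar\xi$ preserves risks, regular points and twisted points. It reduces the problem to one observation $Y\sim\mathcal N(\mu,I)$, and we use this normalization whenever we compute risks.

Let $\phi(y)=\max_{x\in K}\{\langle y,x\rangle-f(x)\}$. Every maximizer is a subgradient of $\phi$, so $\hat x(y)$ is unique almost everywhere. For a rule $\delta$ define

$$N=y-\nabla f(\hat x),\qquad g=\delta-\hat x,\qquad Q=f(\delta)-f(\hat x)-\langle y,g\rangle .$$

The vector $N$ is an outer normal to $K$ at $\hat x$, so

$$0\le-\langle N,g\rangle\le Q\le-\langle N,g\rangle+C|g|^2. \tag{3}$$

The difference in risk is

$$\Delta(\mu)=\mathcal R(\mu,\delta)-\mathcal R(\mu,\hat x)=\mathbb E_\mu[\,Q+\langle Y-\mu,g\rangle\,]. \tag{4}$$

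If $g$ is Lipschitz, Stein's identity gives $\Delta(\mu)=\mathbb E_\mu[Q+\operatorname{div}g]$.

### 2.2 A Necessary and Sufficient Condition

**Theorem 1.** *Let $K$ be a smooth body. ERM is inadmissible if and only if $d\ge6$ and $\partial K$ has a twisted point.*

*Proof.* See Section 4.3. ∎

One direction needs only a small piece of the boundary.

**Proposition 2.** *Let $d\ge6$, and let $K$ be any compact convex set with a twisted regular point. Then some rule satisfies $\Delta(\mu)<0$ for every $\mu\in\mathbb R^d$.*

*Proof.* See Section 4.1. ∎

**Remark 3.** (i) The condition does not involve $n$.

(ii) If one of the three forms is a multiple of another, the point is not twisted. This explains the known positive results for linear objectives on smooth bodies and for least squares over Euclidean balls.

### 2.3 Consequences of Theorem 1

**Corollary 4.** *Let $f(x)=\frac12x^\top Ax$ and $K=\{x:x^\top Bx\le1\}$, with $A\succeq0$ and $B\succ0$. ERM is inadmissible if and only if $d\ge6$ and $A,B,\Sigma$ are linearly independent.*

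*Proof.* We may assume $d\ge6$ and $\Sigma=I$. Every hyperplane $\nu^\perp$, $|\nu|=1$, is a tangent space, and the second fundamental form on it is proportional to $B$. If $A,B,I$ are linearly dependent, the compressions of $A$ and $B$ to $\nu^\perp$ commute.

Conversely, suppose these compressions commute for every $\nu$. Then for $v,w\perp\nu$,

$$\langle(AB-BA)v,w\rangle=\langle B\nu,v\rangle\langle A\nu,w\rangle-\langle A\nu,v\rangle\langle B\nu,w\rangle .$$

The right side vanishes when $\nu$ is an eigenvector of $B$. Letting $\nu$ run through an eigenbasis gives $AB=BA$, so we may take both matrices diagonal. For $\nu=(1,\dots,1)/\sqrt d$, the identity now says that $\nu,A\nu,B\nu$ are linearly dependent. Hence so are $I,A,B$. ∎

**Example 1 (Norm-constrained regression).** Let the design $X$ have full column rank, and let the response $Z$ be Gaussian with arbitrary mean and covariance $D\succ0$. Consider least squares over $|x|\le a$, among rules based on $\xi=X^\top Z$. Then $A=X^\top X$ and $\Sigma=X^\top DX$. If $D$ is scalar, ERM is admissible in every dimension. In general, it is inadmissible exactly when $d\ge6$ and $I$, $X^\top X$, $X^\top DX$ are linearly independent.

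**Corollary 5.** *Let $d\ge6$, let $f(x)=|x|^2/2$, and let $K$ be a smooth body other than a Euclidean ball. Then ERM is inadmissible for all $\Sigma$ outside a proper linear subspace of the symmetric matrices.*

*Proof.* A closed connected hypersurface whose points are all umbilic is a sphere. Hence the shape operator is not scalar at some point of $\partial K$. That it commutes with the compression of $\Sigma$ is a nontrivial linear condition on $\Sigma$. ∎

### 2.4 Connection to James–Stein Shrinkage

The following picture is not used in the proofs. The James–Stein correction is an inward flow with negative divergence. A unit flux through the sphere of radius $r$ needs $|g|\asymp r^{1-d}$ and costs $Q\asymp|g|^2$. The total cost $\int^\infty r^{1-d}\,dr$ is finite when $d\ge3$.

Under a constraint, inward moves have a first-order cost by (3), while moves along the boundary cost about $r|g|^2$. Near a twisted point the hyperplanes $N^\perp$ do not fit together into hypersurfaces. A flow that circulates within them can therefore spiral inward, with slope of order $1/r$. A unit flux now needs $|g|\asymp r^{2-d}$, and the total cost $\int^\infty r^{4-d}\,dr$ is finite when $d\ge6$.

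## 3. Admissibility over $\ell_p$ Balls

For least squares with isotropic noise, no point is twisted. Nevertheless, the non-regular points of an $\ell_p$ ball can restore the paradox.

**Theorem 6.** *Let $f(x)=|x|^2/2$ and $K=\{x:\|x\|_p\le a\}$, where $1<p<\infty$ and $a>0$. Put $q=p/(p-1)$.*

*(i) If $p=2$, ERM is admissible.*

*(ii) If $p\ne2$ and $\Sigma$ is not scalar, ERM is inadmissible if and only if $d\ge6$.*

*(iii) If $\Sigma$ is scalar, ERM is inadmissible if and only if $q$ is not an even integer and*

$$d>\min\{3q+2,\ 2q+6\}.$$

*In each inadmissible case, some rule has strictly smaller risk at every $\mu$.*

*Proof.* See Sections 4.4–4.6. ∎

**Remark 7.** (i) Under isotropic noise, the smallest dimension in which ERM is inadmissible is as follows.

| $p$ | $5/4$ | $4/3$ | $3/2$ | $2$ | $3$ | $4$ | $4<p<\infty$ |
|---|---|---|---|---|---|---|---|
| dimension | 17 | none | 12 | none | 7 | 7 | 6 |

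(ii) In part (iii), the hyperplanes $N^\perp$ are tangent to the level sets of $\operatorname{dist}(\cdot,K)$. Unless $q$ is even, these level sets have finite smoothness. We construct a rapidly oscillating tangential correction whose Gaussian average is an inward shrinkage.

## 4. Proofs

### 4.1 Proof of Proposition 2

**Ray coordinates.** For an outer unit normal $\nu$ at a regular point, let $x(\nu)$ be that point. The map $x(\cdot)$ is smooth, and its differential $H$ is the inverse of the shape operator on $\nu^\perp$. Put $P(\nu)=\nabla f(x(\nu))$, and consider the one-form $\omega=\langle P(\nu),d\nu\rangle$ on this part of the sphere. If $A_\nu$ is the compression of $\nabla^2f(x(\nu))$ to $\nu^\perp$, then

$$d\omega(v_1,v_2)=\langle(A_\nu H-HA_\nu)v_1,v_2\rangle .$$

Thus $x(\nu)$ is twisted exactly when $d\omega\ne0$ at $\nu$. (Closedness of $\omega$ is the classical condition in geometrical optics for a family of rays to have orthogonal wave fronts.)

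Let $U$ be a closed spherical cap of such normals, or the whole sphere if $K$ is smooth. For a smooth function $b$ on $U$, define

$$\Psi(u,\nu)=\big(u+b(\nu)-\langle P(\nu),\nu\rangle\big)\nu+P(\nu). \tag{5}$$

For large $u$ and $y=\Psi(u,\nu)$, the vector $y-P(\nu)$ is a positive multiple of $\nu$. Hence $\hat x(y)=x(\nu)$, uniquely by (3), and $N=(u+O(1))\nu$. In particular, $\Psi$ is injective there. Its Jacobian $\mathcal J(u,\nu)$ is a monic polynomial of degree $d-1$ in $u$ with smooth coefficients. So $\Psi$ is a system of coordinates for large $u$, and differentiation gives

$$\partial_u\Psi=\nu,\qquad \langle\nu,d\Psi\rangle=du+db-\omega. \tag{6}$$

**A spiral.** Suppose $d\omega(v_1,v_2)\ne0$ at $\nu_0$, with $v_1,v_2\perp\nu_0$ orthonormal, and take $U$ centered at $\nu_0$. Let $\Omega$ generate the rotations of the plane spanned by $v_1,v_2$. The field $V(\nu)=\Omega\nu$ preserves $U$ and is divergence free. Set

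$$k=\omega(V),\qquad \bar k(\nu)=\frac1{2\pi}\int_0^{2\pi}k(e^{s\Omega}\nu)\,ds,\qquad b(\nu)=\frac1{2\pi}\int_0^{2\pi}s\,k(e^{s\Omega}\nu)\,ds .$$

Integration by parts gives $db(V)=k-\bar k$. By Stokes' theorem, $\bar k\ne0$ on a small circle around $\nu_0$ in the span of $\nu_0,v_1,v_2$. Reversing $\Omega$ if necessary, we obtain a nonzero, smooth, rotation-invariant function $\eta:U\to[0,1]$, supported in the interior of $U$, with $\bar k\le-c$ on its support.

Use this $b$ in (5). For large $u_0$ and small $\varepsilon>0$, put

$$\alpha=\varepsilon\,\eta(\nu)(u-u_0)_+/\mathcal J,\qquad g_0=\alpha\,d\Psi(V+\bar k\,\partial_u).$$

By (6), $\langle\nu,g_0\rangle=0$. Also $|g_0|\le C\alpha u\le C\varepsilon\eta u^{3-d}$. Since $\mathcal J\alpha$ is constant along $V$, for $u>u_0$ we have

$$\operatorname{div}g_0=\mathcal J^{-1}\partial_u(\mathcal J\alpha\bar k)=\varepsilon\eta\bar k/\mathcal J\le-c\,\varepsilon\eta u^{1-d}.$$

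**Feasibility.** There is $r_0>0$ such that, for every $\nu\in U$, the set $K$ contains the ball of radius $r_0$ centered at $x(\nu)-r_0\nu$. Let $\beta=C_1(\alpha u)^2$, with $C_1$ chosen so that $r_0\beta\ge|g_0|^2$. Define $g=g_0-\beta\nu$, extended by zero. For small $\varepsilon$ we have $\beta\le r_0$, and so $|g_0|^2+(r_0-\beta)^2\le r_0^2$. Hence $\hat x+g\in K$.

**Bound on the risk.** The field $g$ is Lipschitz. By (3), $Q\le C\varepsilon^2\eta^2u^{7-2d}$. Moreover, $\operatorname{div}(\beta\nu)=\mathcal J^{-1}\partial_u(\mathcal J\beta)=O(\varepsilon^2\eta^2u^{5-2d})$. Therefore, for $u>u_0$,

$$Q+\operatorname{div}g\le-c\,\varepsilon\eta u^{1-d}+C\varepsilon^2\eta^2u^{7-2d}.$$

Since $d\ge6$, we have $7-2d\le1-d$. For small $\varepsilon$, the left side is thus negative on $\{u>u_0,\ \eta>0\}$, and it is zero almost everywhere else. Stein's identity gives $\Delta(\mu)<0$ for all $\mu$. ∎

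### 4.2 A Criterion for Admissibility

We use Blyth's method with priors that undo the Gaussian smoothing to high order. Let $\gamma_1$ and $\gamma$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$, and fix an integer $L>d$.

Choose a finitely supported signed measure $\kappa_1$ on $\mathbb R$ such that $\Gamma_1=\kappa_1*\gamma_1$ has integral one and vanishing moments of orders $1,\dots,L-1$. This prescribes $L$ moments of $\kappa_1$, which is a solvable Vandermonde system. Put $\kappa=\kappa_1^{\otimes d}$ and $\Gamma=\kappa*\gamma$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$, and let $\chi=\chi_0^L$. Given a Lipschitz function $u$ on $\mathbb R^d$ with $u(y)=|y|+O(1)$, define for large $R$

$$m_R=\chi(u/R),\qquad \mathcal E_R=\Gamma*\nabla m_R-\frac{\chi'(u/R)}{R}\frac N{|N|},\qquad \mathcal A_R=\{R\le|y|\le4R\}. \tag{7}$$

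**Lemma 8.** *Suppose that for every rule there is $C$ such that, for each $\varepsilon>0$ and all sufficiently large $R$,*

$$\int_{\mathcal A_R}\langle\mathcal E_R,g\rangle\le\varepsilon\int_{\mathcal A_R}Q+\frac C\varepsilon. \tag{8}$$

*Then ERM is admissible.*

*Proof.* Suppose $\Delta\le0$ everywhere, and take the unnormalized prior density $\pi=(\kappa*m_R)_+$.

The function $\chi_0(u/R)$ changes by $O(1/R)$ under translations in the support of $\kappa$. If its value at $y$ is at least a large constant times $1/R$, then $\kappa*m_R(y)\ge m_R(y)/2$. Otherwise, all the values of $m_R$ involved are $O(R^{-L})$. Hence $\|\pi-\kappa*m_R\|_{L^1}=O(R^{d-L})=o(1)$. Also, $\pi=1$ on $|y|\le3R/2$, so $\pi*\gamma\ge1/2$ on $|y|\le R$.

Let $I(R)=\int_{|y|\le R}Q$. Integrate (4) against $\pi$. Since $g$ is bounded,

$$\tfrac12I(R)\le\int(\pi*\gamma)\,Q\le\int\langle\nabla(\pi*\gamma),g\rangle=\int\langle\Gamma*\nabla m_R,g\rangle+o(1).$$

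Because $\Gamma$ has Gaussian tails, the complement of $\mathcal A_R$ contributes $o(1)$. By (3), the term subtracted in (7) contributes at most $CR^{-2}\int_{\mathcal A_R}Q$. So (8) yields a constant $C'$ such that, for each $\varepsilon>0$ and all large $R$,

$$I(R)\le\varepsilon\,\big(I(4R)-I(R)\big)+C'/\varepsilon .$$

We have $I(R)=O(R^{d+1})$, because $Q\le C(1+|y|)$. Iterating the inequality with $\varepsilon=4^{-d-2}$ shows that $I$ is bounded. Then $I(4R)-I(R)\to0$, so $I(\infty)\le C'/\varepsilon$ for every $\varepsilon>0$. Thus $Q=0$, and hence $\delta=\hat x$, almost everywhere. ∎

**Lemma 9.** *Consider a line parallel to $e_j$, parametrized by $y_j$. For measurable $E\subset[s_1,s_2]$ and $t>0$,*

$$\int_E|g_j|\le\frac1t\int_EQ+t\,\big(\hat x_j(s_2+t)-\hat x_j(s_1-t)\big). \tag{9}$$

*Consequently, if $W\ge0$ does not depend on $y_j$, then for every $\varepsilon>0$,*

$$\int_{\mathcal A_R}W|g_j|\le\varepsilon\int_{\mathcal A_R}Q+\frac{\operatorname{diam}K}{\varepsilon}\int_{[-4R,4R]^{d-1}}W^2. \tag{10}$$

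*Proof.* By the definition of $\phi$, we have $\phi(y\pm te_j)\ge\phi(y)-Q\pm t\delta_j$ and $\phi(y\mp te_j)\ge\phi(y)\mp t\hat x_j$. Adding gives

$$t|g_j|\le Q+\phi(y+te_j)+\phi(y-te_j)-2\phi(y).$$

The second difference equals $\int_0^t[\hat x_j(y_j+v)-\hat x_j(y_j+v-t)]\,dv$, and $\hat x_j$ is nondecreasing along the line. Integrating proves (9). For (10), take $t=W/\varepsilon$ on each line with $W>0$ and multiply by $W$. ∎

**Lemma 10.** *ERM is admissible in each of the following cases.*

*(a) $d\le5$.*

*(b) For large $|y|$ we have $y=u(y)\nu+\zeta(\nu)$, where $\nu=N/|N|=\nabla u$ and $\zeta$ is a smooth map on the unit sphere.*

*Proof.* (a) Take $u=|y|$. Then $\nabla m_R$ has Lipschitz constant $O(R^{-2})$, and $N/|N|=y/|y|+O(1/R)$ on $\mathcal A_R$. Hence $|\mathcal E_R|\le CR^{-2}$. With $W=CR^{-2}$, the last integral in (10) is $O(R^{d-5})$, so (8) holds.

(b) Extend $u$ to a Lipschitz function on $\mathbb R^d$. As $R\to\infty$, the maps $(s,\nu)\mapsto s\nu+\zeta(\nu)/R$ converge to polar coordinates, with all derivatives, on $1/2\le s\le5$. So $u(R\,\cdot)/R$ has uniformly bounded derivatives of each order on $\mathcal A_1$. Taylor's theorem and the vanishing moments give $|\mathcal E_R|=|\Gamma*\nabla m_R-\nabla m_R|\le CR^{-L-1}$. Again (10) gives (8). ∎

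### 4.3 Proof of Theorem 1

By Proposition 2 and Lemma 10(a), it remains to treat $d\ge6$ when no point is twisted. Then $\omega$ is closed on a simply connected sphere, so $\omega=db$ for a smooth $b$. Use this $b$ in (5).

Every large $y$ has the form $\Psi(u,\nu)$ with $\nu=N/|N|$, and (6) reads $\nabla u=\nu$. Lemma 10(b) applies. ∎

### 4.4 Proof of Theorem 6(i) and (ii)

Part (i) is due to Basu et al. (2021), and also follows from Corollary 4. For (ii), by Proposition 2 and Lemma 10(a), it suffices to show that $\Sigma$ is scalar if $d\ge6$ and no regular point is twisted.

Boundary points with no zero coordinate are regular. Their second fundamental form is proportional to the compression of $\operatorname{diag}(|x_j|^{p-2})$ to the tangent space $\{v:\sum_j[x_j]^{p-1}v_j=0\}$. If the point is not twisted, eigenvectors of this compression with different eigenvalues are $\Sigma$-orthogonal.

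Fix distinct $i,j,k,l$. Choose $x$ with $|x_i|=|x_j|=c_1$ and with all other coordinates of modulus $c_2\ne c_1$. By choosing the signs of $x$, we can make either of $e_i\pm e_j$ and either of $e_k\pm e_l$ eigenvectors, with eigenvalues $c_1^{p-2}$ and $c_2^{p-2}$. The four orthogonality relations give $\Sigma_{ik}=0$, so $\Sigma$ is diagonal.

Now take all signs positive, and let $w\ne0$ be a tangent vector that is constant on $\{i,j\}$ and on its complement. Within the tangent space, $w$ spans the orthogonal complement of the eigenvectors supported on one of these two sets. It is therefore an eigenvector, with eigenvalue strictly between the two above. Hence $0=\langle e_i-e_j,\Sigma w\rangle=w_i(\Sigma_{ii}-\Sigma_{jj})$, where $w_i\neq0$. ∎

### 4.5 Proof of Theorem 6(iii): Admissibility

Rescaling $x$, $\bar\xi$ and the loss changes only the radius $a$. So we may assume $Y\sim\mathcal N(\mu,I)$ and keep $f(x)=|x|^2/2$. In this section and the next, $x=\hat x(y)$ is the projection of $y$ onto $K$, and $N=y-x$. For $y\notin K$,

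$$x_j=\Lambda[N_j]^{q-1},\qquad \Lambda=a\|N\|_q^{1-q}. \tag{11}$$

The numbers $x_j,N_j,y_j$ have the same sign. Hence $|x_j|\le C(|y_j|/|y|)^{q-1}$ for large $|y|$.

Take $u=\operatorname{dist}(y,K)=|N|$. Then $\nabla u=N/|N|$, and $\mathcal E_R=\Gamma*\nabla m_R-\nabla m_R$. If $q$ is even, (11) makes $x$ a smooth function of $N/|N|$, and Lemma 10(b) applies. From now on, assume $d\le\min\{3q+2,2q+6\}$ and take $L>d+2q$. Let $q_{ij}=q$ for $i\ne j$, and $q_{ii}=q-1$.

**Lemma 11.** *For large $|y|$, $y_i\ne0$ and $k\ge1$, we have $|(y_i\partial_i)^kx_j|\le C_k(|y_i|/|y|)^{q_{ij}}$.*

*Proof.* Coordinates with $y_j=0$ have $x_j=0$ and can be ignored. For the others put $v_j=x_j/y_j\in(0,1)$, $s_j=\log|y_j|$ and $\lambda=\log\Lambda$. By (11),

$$\log v_j-(q-1)\log(1-v_j)=\lambda+(q-2)s_j .$$

Thus $\log v_j=G(\lambda+(q-2)s_j)$, where $G'=(1-v)/(1+(q-2)v)$ and $v=e^G$. Every derivative of $G$ of positive order is a smooth function of $v\in[0,1]$, and so is bounded. Therefore all partial derivatives of $H_j=|x_j|^p$ in $(s_j,\lambda)$ are $O(H_j)$, and those of $x_j$ are $O(|x_j|)$.

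The equation $\sum_jH_j=a^p$ determines $\lambda$. Each $\partial_\lambda H_j$ is positive, and the largest coordinate has $H_j\ge a^p/d$ and $v_j\le C/|y|$. Hence $\sum_j\partial_\lambda H_j\ge c$.

Differentiate the equation $k$ times in $s_i$. Apart from $(\sum_j\partial_\lambda H_j)\,\partial_{s_i}^k\lambda$, each term contains a derivative of $H_i$ or a lower derivative of $\lambda$. By induction, $\partial^k_{s_i}\lambda=O(H_i)$. It follows that $\partial_{s_i}^kx_j=O(H_i)$ for $j\ne i$, and $\partial_{s_i}^kx_i=O(|x_i|)$. Since $p(q-1)=q$, this is the claim. ∎

**Bound on $\mathcal E_R$.** Write $O_*(|\tau|^s)$ for a function whose $k$th derivative is $O(|\tau|^{s-k})$ at $\tau\ne0$, for every $k\ge0$. Fix all coordinates except $y_i=R\tau$. We claim that

$$R\,\partial_jm_R=\zeta_0(\tau)+R^{-1}O_*(|\tau|^{q_{ij}}), \tag{12}$$

where $\zeta_0$ is smooth with bounded derivatives, and all bounds are uniform in $R$ and in the fixed coordinates.

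Put $U=u^2/(2R^2)$. Then $R\,\partial_jm_R=\Theta(U)N_j/R$ for a fixed smooth $\Theta$ supported in $[2,9/2]$, and $dU/d\tau=\tau-x_i/R$. Let $y^0$ be the point of the line with $\tau=0$.

If $|y^0|>4R$, the left side of (12) vanishes. If $|y^0|<R/2$, it is supported in $1\le|\tau|\le4$ and has bounded derivatives by Lemma 11. In the remaining case, Lemma 11 gives, for $|\tau|\le4$,

$$\frac{N_j}R=\frac{N_j(y^0)}R+\mathbf 1_{i=j}\,\tau+R^{-1}O_*(|\tau|^{q_{ij}}),\qquad U=U_0+R^{-1}O_*(|\tau|^q),$$

where $U_0=U(y^0)+\tau^2/2$. Now

$$\Theta(U)-\Theta(U_0)=(U-U_0)\int_0^1\Theta'\big(U_0+v(U-U_0)\big)\,dv,$$

and the integral is $O_*(1)$. Multiplying the expansions proves (12), since both $\Theta(U)$ and $\Theta(U_0)$ vanish for $|\tau|\ge4$.

Next, let $\zeta(t)=O_*(|t|^s)$ with $0<s<L$. Then

$$|\Gamma_1*\zeta-\zeta|(t)\le C(1+|t|)^{s-L}.$$

This is immediate for $|t|\le1$. For $|t|>1$, the value $\zeta(t-v)$ differs from its Taylor polynomial of degree $L-1$ at $t$ by at most $C|t|^{s-L}|v|^L$. To see this, use Taylor's theorem when $|v|\le|t|/2$, and bound each term separately otherwise. The vanishing moments then give the estimate.

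Apply this to (12). Convolution with $\Gamma_1$ in coordinate $i$ changes $\partial_jm_R$ by at most $CR^{-L}+CR^{-2-q_{ij}}(1+|y_i|)^{q-L}$. This bound depends only on $y_i$, so it survives convolution in the other coordinates up to a constant. Telescoping over the coordinates yields

$$|\mathcal E_{R,j}|\le CR^{-L}+CR^{-2-q}\sum_{i\ne j}(1+|y_i|)^{q-L}+CR^{-1-q}(1+|y_j|)^{q-L}. \tag{13}$$

**Verification of (8).** The first two terms of (13) do not depend on $y_j$. For them, the last integral in (10) is $O(R^{d-1-2L}+R^{d-2q-6})=O(1)$.

For the third term, split each line parallel to $e_j$ into intervals $[k,k+1]$. On such an interval the term is at most $W_k=CR^{-1-q}(1+|k|)^{q-L}$. Apply (9) with $t=W_k/\varepsilon$, which is at most $1$ for large $R$. If the interval meets $\mathcal A_R$, the increment of $x_j$ in (9) is at most $CR^{1-q}(1+|k|)^{q-1}$. The third term therefore contributes at most

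$$\varepsilon\int_{\mathcal A_R}Q+\frac C\varepsilon R^{d-1}\sum_{k\in\mathbb Z}W_k^2R^{1-q}(1+|k|)^{q-1}\le\varepsilon\int_{\mathcal A_R}Q+\frac C\varepsilon R^{d-3q-2}.$$

Summing over $j$ and rescaling $\varepsilon$ gives (8), and Lemma 8 applies. ∎

### 4.6 Proof of Theorem 6(iii): Inadmissibility

Assume that $q$ is not even. Write $y=(t,z)$ with $z=r\theta\in\mathbb R^{d-1}$ and $|\theta|=1$. A prime on a vector denotes its coordinates $2,\dots,d$, and we identify $\theta$ with $(0,\theta)$. Restrict $\theta$ to a closed cap on which all its coordinates are positive and $\theta_2$ is strictly the largest. There are two cases.

- **Case I:** $d>3q+2$. Put $e_*=e_1$, $s=q-1$, $k=1$ and $\varrho(v)=[v]^{q-1}$.
- **Case II:** $2q+6<d\le3q+2$, so that $q>4$. Put $e_*=e_2$, $s=q$, $k=0$ and $\varrho(v)=|v|^q$.

Let $T=\langle e_*,N\rangle/\langle\theta,N'\rangle$, so that $e_*-T\theta$ is orthogonal to $N$. Fix a small $\alpha\in(0,1)$, depending only on $d$ and $q$, and put $\ell=r^{-\alpha}$. For $t=\ell v$ with $1\le|v|\le2$, write $o_*(1)$ for a function $E(r,\theta,v)$ such that $|E|+|r\partial_rE|\to0$ uniformly as $r\to\infty$.

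**Lemma 12.** *For $t=\ell v$ with $1\le|v|\le2$ and large $r$, we have $|x_1|\asymp(\ell/r)^{q-1}$, $x_j\asymp1$ for $j\ge2$, and*

$$T=T_0(z)\,t^k+c_*(\theta)\,r^{-1-s}\ell^s\varrho(v)\,(1+o_*(1)). \tag{14}$$

*Here $T_0$ and $r\partial_rT_0$ are bounded, and $c_*$ is smooth and nowhere zero.*

*Proof.* Put $\nu=N'/r$ and $\varsigma=|N_1/r|^q$. By (11),

$$\nu+x'/r=\theta,\qquad x_j=\beta\nu_j^{q-1}\ \ (j\ge2),\qquad x_1=\beta[N_1/r]^{q-1},\qquad \beta=a(\varsigma+\|\nu\|_q^q)^{-1/p}.$$

By the implicit function theorem, $\nu$, $x'$ and $\beta$ are smooth functions of $(\theta,1/r,\varsigma)$ near $1/r=\varsigma=0$. At that point,

$$\beta=\beta_0:=a\|\theta\|_q^{1-q},\qquad \partial_\varsigma x_j=-\frac ap\|\theta\|_q^{1-2q}\theta_j^{q-1}\quad(j\ge2).$$

Write $N_1=tw$ with $0<w<1$. The equation $t=N_1+x_1$ becomes

$$1=w+\zeta\,\beta(\theta,1/r,\varsigma_0w^q)\,w^{q-1},\qquad \zeta=|t|^{q-2}r^{1-q},\quad\varsigma_0=|t/r|^q .$$

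For small $\alpha$, each of $1/r,\zeta,\varsigma_0$ is a negative power of $r$ times a bounded function of $v$, and so is $o_*(1)$. By the implicit function theorem again, $w$ is a smooth function of $\theta$ and these three quantities, equal to $1$ at $\zeta=0$. Hence

$$\varsigma=|t/r|^q(1+o_*(1)),\qquad x_1=\beta_0[t/r]^{q-1}(1+o_*(1)).$$

Let $D(\varsigma)=\langle\theta,\nu\rangle=1-\langle\theta,x'\rangle/r$.

In Case I, $T=(t-x_1)/(rD(\varsigma))$. Take $T_0=1/(rD(0))$. Then $T-T_0t$ equals $-x_1/(rD(\varsigma))$ plus $t\varsigma/r^2$ times a smooth function. The second term is $o_*(1)$ times the first, so (14) holds with $c_*=-\beta_0$.

In Case II, $T=(\theta_2-x_2/r)/D(\varsigma)$. Let $T_0$ be its value at $\varsigma=0$. The function $r\,\partial_\varsigma T$ is smooth in $(\theta,1/r,\varsigma)$, and at $1/r=\varsigma=0$ it equals

$$c_*(\theta)=\frac ap\|\theta\|_q^{1-2q}\,\theta_2\Big(\theta_2^{q-2}-\sum_j\theta_j^2\,\theta_j^{q-2}\Big)>0 .$$

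Integrating in $\varsigma$ gives (14). ∎

**The rule.** Fix an integer $J$ with $\alpha(J-s)>2+s$. Since $q$ is not even, $\varrho$ does not agree with a polynomial on $\{1\le|v|\le2\}$. By orthogonal projection in $L^2$ of this set, there is a bounded $\psi$ supported on it such that

$$\int\psi(v)\varrho(v)\,dv=1,\qquad\int\psi(v)v^j\,dv=0\quad(0\le j<J).$$

Let $\eta(\theta)\in[0,1]$ be smooth, nonzero and supported in the interior of the cap. For large $r_0$, define

$$F=(r^\alpha\eta-r_0^\alpha)_+^2,\qquad S=r^{2-d}\partial_rF,\qquad \Xi=\frac{F\,r^{2-d}}{c_*(\theta)}\Big(\frac r\ell\Big)^{1+s}.$$

These functions vanish unless $r\ge r_0$. Since $r\partial_rF=2\alpha r^\alpha\eta\sqrt F$, the function $r^{d-1}S$ is nondecreasing in $r$. The same identity gives $F\le Cr\partial_rF$ and $|\nabla F|\le Cr^\alpha\partial_rF$. Therefore

$$S\le Cr^{1-d+2\alpha},\qquad Fr^{1-d}\le CS,\qquad|\Xi|+|\nabla\Xi|\le CSr^{2+s}\ell^{-1-s}, \tag{15}$$

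with constants independent of $r_0$. The rule is $\delta=x+g$, where $g=g^{(1)}+g^{(2)}$ and

$$g^{(1)}=\Xi(z)\,\psi(t/\ell)\,(e_*-T\theta),\qquad g^{(2)}=\frac{S(z)}2\,\mathbf 1_{|t|<1/2}\Big(\operatorname{sgn}(t)e_1-\frac\theta r\Big).$$

Below, $o(\cdot)$ refers to $r\to\infty$ and is uniform in $r_0$ and $\mu$. We choose $r_0$ last. In particular, $2\ell\le1/4$ wherever $S>0$, so $g$ vanishes outside $\{S>0,\ |t|<1/2\}$. On that set, $|N_1|<1/2$ and $1-C/r\le\langle\theta,N'\rangle/r\le1$. Since $g^{(1)}\perp N$,

$$S/5\le-\langle N,g\rangle\le S/2. \tag{16}$$

**Feasibility.** For real $b,h$ and $p>1$,

$$|b+h|^p\le|b|^p+p[b]^{p-1}h+C(|b|+|h|)^{p-2}h^2 .$$

By (11), $[x_j]^{p-1}=a^{p-1}N_j/\|N\|_q$. Hence (16) gives

$$\|x+g\|_p^p-a^p\le-cS/r+C\rho,\qquad\rho=\sum_j(|x_j|+|g_j|)^{p-2}g_j^2 .$$

We show that $\rho=o(S/r)$ and $|g|^2=o(S)$.

Outside $\ell\le|t|\le2\ell$ we have $|g|\le S$ and $\rho\le CS^{\min(p,2)}$. This suffices for small $\alpha$, because $(d-1)\min(p-1,1)>1$.

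On $\ell\le|t|\le2\ell$, let $\lesssim$ hide a constant times $r^{C\alpha}$, where $C$ depends only on $q$. Then $S\lesssim r^{1-d}$ and $|x_1|^{p-2}\lesssim r^{q-2}$.

- In Case I, $|g_1|\lesssim Sr^{q+1}$, which is $o(|x_1|)$. Also $|g'|\lesssim Sr^q$, since $|T|\le C/r$. Therefore
$$\rho\lesssim S^2r^{3q}\lesssim(S/r)\,r^{3q+2-d},\qquad|g|^2\lesssim Sr^{2q+3-d}.$$
- In Case II, $|g_1|\le S=o(|x_1|)$ and $|g'|\lesssim Sr^{q+2}$. Therefore
$$\rho+|g|^2\lesssim S^2r^{2q+4}\lesssim(S/r)\,r^{2q+6-d}.$$

In each case the final exponents are negative, and they remain so for small $\alpha$. This proves both claims. So $\delta\in K$ once $r_0$ is large.

**Bound on the risk.** Fix $\mu=(\mu_1,\mu')$. Let $\varphi(t)=\gamma_1(t-\mu_1)$ and $M=\varphi(\tfrac12)+\varphi(-\tfrac12)$. We have $\varphi(t)=\varphi(0)e^{\mu_1t-t^2/2}$ and $M=2\varphi(0)e^{-1/8}\cosh(\mu_1/2)$. Hence, uniformly in $\mu_1$,

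$$\sup_{|t|\le1/4}|\varphi^{(j)}(t)|\le C_jM,\qquad\int_{-1/2}^{1/2}\varphi\le\tfrac12e^{1/8}M\le0.57M. \tag{17}$$

Let $G(z)=\int g'(t,z)\varphi(t)\,dt$. Substituting $t=\ell v$ in the part coming from $g^{(1)}$ shows that $G$ is locally Lipschitz, with derivatives of polynomial growth. By (4) and Stein's identity in $z$,

$$\Delta(\mu)=\mathbb E_{z\sim\mathcal N(\mu',I)}\Big[\int Q\varphi\,dt-\int g_1\,\partial_t\varphi\,dt+\operatorname{div}G\Big]. \tag{18}$$

We bound the bracket in four parts, using $\operatorname{div}(h\theta)=r^{2-d}\partial_r(r^{d-2}h)$.

*The cost.* Here $Q=-\langle N,g\rangle+|g|^2/2$. By (16) and (17), $\int Q\varphi\le(0.29+o(1))SM$.

*The field $g^{(2)}$.* Its first coordinate contributes exactly $S\varphi(0)-SM/2$. Since $r^{d-1}S$ is nondecreasing, $\operatorname{div}(-S\theta/r)\le2S/r^2$. Its other coordinates therefore contribute at most $o(SM)$.

*The polynomial part of $g^{(1)}$.* This is the field $\Xi\,\psi(t/\ell)(e_*-T_0t^k\theta)$. Its contribution is a finite sum of terms $O\big((|\Xi|+|\nabla\Xi|)\ell\big)\int\psi(v)\Phi(\ell v)\,dv$. Here $\Phi$ is one of $\varphi$, $\partial_t\varphi$, $t\varphi$, or the result of applying $t\partial_t$ to one of them. Each integral is $O(\ell^JM)$, by the vanishing moments of $\psi$ and (17). By (15), the total is $O(SMr^{2+s}\ell^{J-s})=o(SM)$.

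*The singular part of $g^{(1)}$.* By (14), what remains contributes $-Fr^{2-d}H\theta$ to $G$, where

$$H=\int\psi(v)\varrho(v)(1+o_*(1))\,\varphi(\ell v)\,dv .$$

By (17), $H=\varphi(0)+o(M)$ and $r\partial_rH=o(M)$. By (15), the divergence of this contribution is

$$-SH-Fr^{2-d}\partial_rH=-S\varphi(0)+o(SM).$$

The two terms $\pm S\varphi(0)$ cancel. So the bracket in (18) is at most $(-0.21+o(1))SM$, and hence at most $-SM/10$ once $r_0$ is large. The choice of $r_0$ does not depend on $\mu$, and $S>0$ on a nonempty open set. Thus $\Delta(\mu)<0$ for every $\mu$. ∎

## 5. Conclusion and Discussion

We determined exactly when ERM is admissible for the Gaussian program (1) over smooth bodies, and for least squares over $\ell_p$ balls with $1<p<\infty$. Stein's paradox survives a compact constraint through two mechanisms. One is a failure of curvature, loss and noise to commute, which acts from dimension six onward. The other is the finite smoothness of the dual norm, which acts above a dimension set by its exponent.

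The dominating rules use the known covariance, and we have not tried to make their gains large. Our classification does not cover arbitrary nonsmooth bodies, for which Proposition 2 and Lemma 8 give only sufficient conditions in the two directions. Matrix norm balls and non-Gaussian data are natural next cases.

## References

A. Basu, T. Nguyen, and A. Sun. Admissibility of solution estimators for stochastic optimization. *SIAM Journal on Mathematics of Data Science*, 3(1), 2021. arXiv:1901.06976.

C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22, 1951.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 1971.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6), 2014.

X. Chen, A. Guntuboyina, and Y. Zhang. A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542, 2017.

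D. Davarnia and G. Cornuéjols. From estimation to optimization via shrinkage. *Operations Research Letters*, 45, 2017.

W. James and C. Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, 1961.

G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

T. Lyons. A simple criterion for transience of a reversible Markov chain. *Annals of Probability*, 11, 1983.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium*, 1956.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
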